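# Performance Analysis of Buffered 1-Persistent CSMA with K-Exponential Backoff in the Capture Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes the exact Markov chain of a slotted 1-persistent CSMA network with $n$ equally loaded buffers and $K$-Exponential Backoff, without assuming that the buffers are independent. We fix a finite cut-off phase $K\ge2$ and let $n\to\infty$ with a retransmission factor $q$ satisfying $nq^{K-1}\to c\in(0,\infty)$. The maximum stable throughput is then governed by a characteristic equation involving modified Bessel functions. The equation gives the exact limit when its root is unique, which is always so for $K\le6$, and gives upper and lower bounds otherwise. The throughput exceeds the maximum of the Kleinrock–Tobagi formula for every $c$. With a suitable $c$, every fixed input rate below the channel limit $1/(1+a)$ is stable for large $n$, where $a$ is the normalized propagation delay, and the mean delay is of order $n^{K/(K-1)}$. For input rates above $1/(1+2a)$, no choice of $q$ gives a smaller order.

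## 1 Introduction

In 1-persistent Carrier Sense Multiple Access (1P-CSMA), a node with a fresh packet transmits as soon as it finds the channel idle. Under $K$-Exponential Backoff, a head-of-line packet that has collided $i$ times uses each later opportunity with probability $q^{\min(i,K)}$. The basic performance questions are which input rates such a network can carry, and with what delay.

Kleinrock and Tobagi [2] modeled the attempts as a Poisson stream of rate $G$ and obtained the throughput

$$\hat\lambda=\frac{Ge^{-(1+a)G}(1+a-e^{-aG})}{(1+a)(1-e^{-aG})+ae^{-(1+a)G}}.\tag{1}$$

Wong, Yin and Lee [1, Theorem 1] derived the same equation for a large buffered network with $K$-Exponential Backoff by treating the buffers as independent. In the Poisson model, a transmission opportunity yields a success with probability at most $1/e$. Hence (1) never exceeds $1/(1+ea)$, and for $a=0.1$ its maximum is about $0.47$. Independence approximations have been justified for related protocols under mean-field scalings [3]–[5].

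Backoff can also let one node capture the channel, which makes the nodes strongly dependent. Håstad, Leighton and Rogoff [6] used capture to prove that superlinear polynomial backoff, with infinitely many phases, is stable at every load below one. The idea that capture can give full throughput is theirs. Capture and metastability of saturated exponential backoff without a cut-off are studied in [7] and [8]. A head-of-line model with capture and non-capture phases is used in [9] to design Aloha schemes of high throughput. Raghavan and Upfal [10] showed that long delays are unavoidable for backoff-type protocols at high load. To our knowledge, these works do not determine the stability threshold or the order of the delay of the buffered network with a finite cut-off.

This paper replaces the throughput theorem of [1] by a theorem about the exact chain. For fixed $K\ge2$, equal input rates and $nq^{K-1}\to c\in(0,\infty)$, the role of (1) is taken by

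$$\hat\lambda_{\max}\to\frac1{1+a+a\,r(\beta)},\qquad \beta=c\,(1+r(\beta))^{K-2},\qquad r(\beta)=\frac{I_1(2\beta)}{I_0(2\beta)},$$

provided that the root $\beta$ is unique (Theorem 1). For $a=0.1$, $K=2$ and $q=1/n$, the limit is $0.855$. The network therefore has equilibria at input rates for which (1) has no solution. Letting $c$ be small shows that $K=2$ already approaches the channel limit, whereas $K=1$ does not. For input rates between $1/(1+2a)$ and $1/(1+a)$, the least mean delay over all $q$ is of order $n^{K/(K-1)}$ (Theorems 2 and 3).

Section 2 presents the network model and the characteristic equation. Section 3 analyzes the input buffers, and Section 4 establishes the stable region and the delay. Section 5 optimizes the retransmission factor, and Section 6 concludes.

## 2 Markov Chains of the Network and the Channel

### 2.1 Network Model

We use the access rule of [1]. A packet takes one slot, and a mini-slot has length $a=1/M$ with $M$ an integer. In each mini-slot, each node independently receives a packet with probability $a\hat\lambda/n$. An *epoch* is either an idle mini-slot or a transmission period of length $1+a$.

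At the start of an epoch, each node that has a packet transmits with probability $q^{x_i}$, where $0<q<1$ and $x_i\in\{0,\dots,K\}$ is its phase. A lone transmitter delivers its packet and returns to phase 0. A colliding node moves to phase $\min(x_i+1,K)$.

The state consists of the phases, the number $m\in\{1,M+1\}$ of mini-slots in the previous epoch, and the queue lengths $Q_i$, *not counting the arrivals of the previous epoch*. A node is:

- *empty* if $Q_i=0$, in which case $x_i=0$;
- the *holder* if $Q_i>0$ and $x_i=0$;
- *asleep* if $x_i=K$, and *awake* otherwise.

Only the winner of the previous epoch can be a holder. Given the state, the nodes transmit independently with probabilities

$$p_i=\begin{cases}1-(1-a\hat\lambda/n)^m,&Q_i=0,\\ q^{x_i},&Q_i>0.\end{cases}\tag{2}$$

Let $H$ indicate that there is a holder. Let $z$ be the sum of $p_i$ over the non-holders, and let $b=1-\prod_i(1-p_i)$ be the probability that the epoch is busy. Empty nodes form *stage* 0, and nodes in phase $j\ge1$ form stage $j$.

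A success by a non-holder is a *takeover*. The following epochs in which the winner is the holder form its *run*, possibly of length zero. A run ends with a collision or when the winner becomes empty. The $p_i$ of the other nodes are constant during a run. They equal their values at the takeover, except that those of empty nodes may have increased by a factor of at most $M+1$.

The empty network can be reached from every state, so the chain has one closed class, and this class is aperiodic. The network is *stable* if the class is positive recurrent. The equilibrium throughput then equals $\hat\lambda$. Let $\hat\lambda_{\max}$ be the supremum of the stable input rates.

### 2.2 Channel Model

Section 3 will prove that the following auxiliary chain describes the channel on the time scale $1/q$. Its states are $\mathrm{Idle}_k$ for $k\ge0$ and $\mathrm{Suc}_k$ for $k\ge1$, according to whether a holder is absent or present. Here $k$ counts the holder and the nodes in phase 1. Nodes in higher phases attempt at total rate $\beta>0$. The transition rates are

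$$\mathrm{Idle}_k\xrightarrow{\,k\,}\mathrm{Suc}_k,\quad \mathrm{Idle}_k\xrightarrow{\,\beta\,}\mathrm{Suc}_{k+1},\quad \mathrm{Suc}_k\xrightarrow{\,k-1\,}\mathrm{Idle}_{k-1},\quad \mathrm{Suc}_k\xrightarrow{\,\beta\,}\mathrm{Idle}_k.\tag{3}$$

Let $\pi$ be a probability vector satisfying the balance equations. The cut between $k$ and $k+1$ gives $\beta\pi(\mathrm{Idle}_k)=k\pi(\mathrm{Suc}_{k+1})$. Balance at $\mathrm{Idle}_k$ then gives $k\pi(\mathrm{Idle}_k)=\beta\pi(\mathrm{Suc}_k)$. Thus $\pi(\mathrm{Idle}_0)=0$ and, up to a common factor,

$$\pi(\mathrm{Suc}_{k+1})=\frac{\beta^{2k}}{(k!)^2},\qquad \pi(\mathrm{Idle}_{k+1})=\frac{\beta^{2k+1}}{k!\,(k+1)!}.$$

These terms sum to $I_0(2\beta)$ and $I_1(2\beta)$. The probability of a holder is therefore

$$\gamma(\beta)=\frac1{1+r(\beta)},\qquad r(\beta)=\frac{I_1(2\beta)}{I_0(2\beta)}.\tag{4}$$

The ratio $r$ increases from 0 to 1. We define the throughput function and the characteristic equation by

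$$\Lambda(\beta)=\frac{\gamma(\beta)}{a+\gamma(\beta)}=\frac1{1+a+a\,r(\beta)},\qquad \beta\,\gamma(\beta)^{K-2}=c.\tag{5}$$

The equation has a smallest root $\beta_S$ and a largest root $\beta_L$, both in $[c,2^{K-2}c]$. Appendix 2 shows that they coincide if $K\le6$ or $c\le2^{2-K}/K$.

## 3 Queuing Analysis of Input Buffers

The analysis has two parts. If buffers seldom run out, the network throughput is given by (5). If they often run out, a long buffer receives strictly more than the average service.

Throughout this section, $a$, $K\ge2$ and $\hat\lambda>0$ are fixed, and $n\to\infty$ along any sequence with $nq^{K-1}\to c\in(0,\infty)$. The initial distributions are arbitrary. We observe a window of $T$ epochs with $Tq^K\to\infty$, so that $n=o(qT)$. Write

$$\langle f\rangle=\frac1T\,E\sum_{t<T}f_t,\qquad \langle f;F\rangle=\langle f1_F\rangle,$$

and call $\langle1_F\rangle$ the frequency of $F$. Positive constants $\kappa$ and $C$ depend only on the fixed parameters and may change from line to line.

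For large $n$, (2) gives the following bounds for non-holders:

$$q^K\le p_i\le Cq,\qquad p_i\ge\kappa/n\ \text{ if awake},\qquad p_i\le C/n\ \text{ if empty},\qquad z\ge\kappa q.\tag{6}$$

The probability $b_i$ that some node other than the non-holder $i$ transmits is at least $\kappa q$, and $b\le b_i+p_i$. Hence $\kappa b\le b_i\le b$.

If a set of non-holders has $\sum p_i\ge\theta$, where $\theta\le1$, then

$$\Pr\{\text{some member of the set collides}\}\ge\kappa b\theta.\tag{7}$$

To see this, take a subset whose sum $s$ lies in $[\theta,2]$. The number $N$ of its colliding members satisfies $EN\ge\kappa bs$ and $EN(N-1)\le s^2\le Cbs$. The second moment inequality gives (7).

### 3.1 Flow Inequalities

**Lemma 1.** Let $\tau$ be a bounded stopping time.

(i) Let $\mathcal G_t$ be an adapted set of nodes and $g\ge1$ an integer. In each epoch designate $\min(|\mathcal G_t|,g)$ members in advance, and let $\ell_t$ of them leave the set. Then

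$$E\sum_{t<\tau}1\{|\mathcal G_t|<g,\ \text{a node enters the set}\}\le g+E\sum_{t<\tau}\ell_t.\tag{8}$$

(ii) In each epoch select in advance a set of non-holders with total transmission probability $z^*$. Consider the runs that follow takeovers by selected nodes. Let $\mathcal H$ be their total length before $\tau$, and let $\mathcal E$ of them end by emptying before $\tau$. For every $\theta>0$,

$$\kappa\,E\sum_{t<\tau}\frac{(1-b)z^*}{z+\theta}\le E\mathcal H+\frac{1+E\mathcal E}{\theta}.\tag{9}$$

Proof: For (i), the increment of $\min(|\mathcal G_t|,g)$ is at least the indicator in (8) minus $\ell_t$.

For (ii), let $\psi=1/(z+\theta)$ during the selected runs and $\psi=0$ otherwise. It is constant within a run. A selected takeover has probability at least $(1-b)z^*$ and raises $\psi$ by at least $1/((M+1)z+\theta)$. An emptying, including an immediate one, lowers it by at most $1/\theta$. In each epoch of a run, a collision has probability at most $z$, so its expected cost is at most 1. Sum the increments and use $\psi\le1/\theta$. □

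A *marking* is an adapted rule that marks some awake nodes. A node keeps its mark exactly until it falls asleep. Let $y_j$ be the sum of $p_i$ over marked nodes in stage $j$, and let $y=\sum_{j<K}y_j$. Let $\Phi$ count the times that a marked node falls asleep before $\tau$, where $\tau=T$ unless stated otherwise.

**Lemma 2.** If $\theta,\eta\in(0,1]$ and $\theta\eta\ge q$, then

$$E\sum_{t<\tau}b\,1\{y\ge K\theta\}\le C\eta\,(E\tau+n)+\frac{C\,E\Phi}{\theta\eta^{K-1}}.\tag{10}$$

Proof: Put $\theta_j=\theta\eta^j$ and $e_j=E\sum_{t<\tau}b\,1\{y_j\ge\theta_j\}$. The left side of (10) is at most $\sum_je_j$.

For $j<K-1$, apply (8) to the marked nodes in stage $j+1$, with $g=\lceil\theta_{j+1}q^{-j-1}\rceil$. The hypothesis gives $gq^{j+1}\le2\theta_{j+1}$, and so $g\le C\theta_{j+1}n$. Together with (7), this yields

$$\kappa\theta_j(e_j-e_{j+1})\le C\theta_{j+1}(n+E\tau).$$

Also $\kappa\theta_{K-1}e_{K-1}\le E\Phi$. These inequalities imply (10). □

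Now mark all awake nodes. Then $E\Phi\le n+nq^KT\le CqT$ and $z\le y+Cq$. For a large fixed $R$, the choice $\theta=Rq/(2K)$, $\eta=R^{-1/K}$ gives

$$\limsup\,\langle b;z\ge Rq\rangle\le CR^{-1/K}.\tag{11}$$

Let $A$ be the number of awake nodes. Since $b\ge\kappa\min(z,1)$ and $A\le1+Cn\min(z,1)$, we obtain

$$\langle\min(z,1)\rangle\to0,\qquad \langle A\rangle=o(n).\tag{12}$$

For each fixed $\delta\in(0,1]$, we also have

$$\limsup\,\frac1n\big\langle\#\{i:Q_i<\delta/q\}\big\rangle\le C\delta.\tag{13}$$

Indeed, let $T'=\lceil2\delta n/(a\hat\lambda q)\rceil=o(T)$. A node counted at time $t\ge T'$ was awake at $t-T'$, or has since attempted from phase $K$, or has since received fewer than $\delta/q$ packets. The first case is negligible by (12). The second has probability at most $T'q^K\le C\delta$. The third has vanishing probability, because the arrivals dominate a binomial variable of mean at least $2\delta/q$.

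**Lemma 3.** If a marking has $E\Phi=o(qT)$, then $\langle y;z\le Rq\rangle=o(q)$ for every $R$, and the frequency of a marked holder tends to zero.

Proof: Consider the statements

$$P_j:\ \langle Hy_j;z\le Rq\rangle=o(q)\ \text{ for all }R,\qquad P_j':\ \langle y_j;z\le Rq\rangle=o(q)\ \text{ for all }R.$$

The hypothesis gives $P_{K-1}$.

*$P_j$ implies $P'_j$.* Let $F$ be the event that $z\le Rq$, $y_j\ge\varepsilon q$, and at least $n/2$ sleeping nodes have $Q_i\ge\delta/q$. On $F$, select those sleeping nodes. Their runs have $z\le(M+1)Rq$ and $y_j\ge\varepsilon q$, so $E\mathcal H=o(T)$ by $P_j$. Moreover, $\mathcal E\le2q\mathcal H/\delta$. Thus (9) with $\theta=q$ gives $\langle1-b;F\rangle\to0$.

On $F$, either $H=1$ or $b\le Rq$, so $F$ has vanishing frequency. By (12), (13) and Markov's inequality, the condition on sleeping nodes fails with frequency at most $C\delta+o(1)$. Let $\delta\to0$ and then $\varepsilon\to0$.

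*$P'_j$ implies $P_{j-1}$ for $j\ge2$.* Apply (8) to the marked nodes in stage $j$, with $g=\lceil\varepsilon q^{1-j}\rceil$. This gives

$$\langle Hy_{j-1};z\le Rq,\ y_j<\varepsilon q\rangle\le4\varepsilon q+o(q).$$

The part with $y_j\ge\varepsilon q$ is $o(q)$ by $P_j'$.

*$P'_1$ implies $P_0$ and the claim about holders.* The set $\{H=0,\ y_1>0,\ z\le(R+2)q\}$ has vanishing frequency. It is left only through a transmission, which has probability at most $(R+2)q$. It is therefore entered $o(qT)$ times in expectation.

From a state with $H=1$ and $z\le Rq$, it is entered if exactly one non-holder transmits and that node is marked and empty. This has probability at least $y_0/2$, which proves $P_0$. If the holder is marked, it is entered whenever exactly one non-holder transmits, which has probability at least $\kappa q$. Holders with $z>Rq$ are covered by (11). □

### 3.2 Throughput When Buffers Seldom Run Out

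A node is *drained* from the time it is empty until it next falls asleep. A *draining* is a success that empties an undrained node. Let $J$ be the number of drainings in the window and $S$ the current number of drained nodes. The drained nodes form a marking with $\Phi\le J+n$.

The next lemma, proved in Appendix 1, shows that a large drained population cannot persist without being replenished.

**Lemma 4.** There is a constant $R_0$ such that $\langle1\{S\ge R_0qn\}\rangle\le C\,EJ/(qT)+o(1)$.

**Lemma 5.** If $EJ=o(qT)$, then $\gamma(\beta_L)\le\liminf\langle H\rangle\le\limsup\langle H\rangle\le\gamma(\beta_S)$.

Proof: We use the occupation-measure method of stochastic averaging [11].

*Tightness.* Select all non-holders when $z\ge Rq$ and $S<R_0qn$. The resulting runs have $z\ge(R-C)q$, so (11) bounds $E\mathcal H$.

During these runs, fewer than $R_0qn$ other nodes are empty. Applying (8) to the empty nodes with $g=\lceil R_0qn\rceil$ bounds the expected number of emptyings by nonempty nodes by $CqT$. Selected takeovers by empty nodes also number at most $CqT$ in expectation. Hence $E\mathcal E\le CqT$. Now (9) with $\theta=Rq$, (11) and Lemma 4 give

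$$\limsup\,\langle1\{z\ge Rq\}\rangle\le CR^{-1/K}.$$

Regard $\langle\cdot\rangle$ as a probability law, and mark the drained nodes. Then $z/q$ is tight. By Lemma 3, $y/q\to0$ and $H-H'\to0$ in probability, where $H'$ indicates an undrained holder.

Let $U_j$ be the set of undrained nodes in phases at most $j$, and put $w_j=q^{j-1}|U_j|$. Since $w_j\le1+z/q$, we may pass to a subsequence along which $(H',w_1,\dots,w_{K-1})$ converges in law. In probability, the undrained nodes in phase $j$ have total transmission probability $q(w_j+o(1))$ for $2\le j<K$, and the sleeping nodes have total $q(c+o(1))$. Define

$$\zeta_j=w_j+\dots+w_{K-1}+c\quad(2\le j\le K),\qquad \beta=\zeta_2.$$

*Test functions.* For $1\le j<K$, let $\varphi$ be a smooth, compactly supported function of $w_j,\dots,w_{K-1}\ge0$. When $j=1$, it may also depend on $H'$. Its average increment over the window is $O(1/T)=o(q^j)$. We now compute this increment directly, up to $o(q^j)$.

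A draining changes $\varphi$ by $O(q^{j-1})$, so drainings may be ignored. Choose $R\ge2$ so that $\varphi$ vanishes when any argument exceeds $R$. If some argument $w_l$ exceeds $4R$, then reaching the support in one epoch requires three quarters of $U_l$ to transmit from phase $l$. Counting transmitting pairs shows that this has probability $O(q^{2l})$.

We may therefore restrict to the box in which all arguments are at most $4R$. In this box, the undrained nodes in phases $\ge j$ have total transmission probability $O(q)$. Simultaneous transmissions among them contribute $o(q^j)$.

*The case $j=1$.* Epochs in which both a drained node and an undrained non-holder transmit have frequency $o(q)$ in the box. Runs of undrained holders in the box begin with probability $O(q)$ per epoch. Such a run is ended by a drained node with probability at most $\min(1,Cy/q)$, evaluated at the takeover. These endings also have frequency $o(q)$.

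The remaining transitions of $(H',w_1)$ are those of (3), with probabilities $q$ times the rates up to a vanishing relative error. They change $w_2,\dots,w_{K-1}$ by $O(q)$. Consequently, in the limit, the conditional law of $(H',w_1)$ given $w_2,\dots,w_{K-1}$ satisfies the balance equations of (3). Thus

$$E[H'\mid w_2,\dots,w_{K-1}]=\gamma(\beta).$$

*The case $j\ge2$.* An undrained success from a phase above $j$ raises $w_j$ by $q^{j-1}$. An undrained collision in phase $j$ lowers it by the same amount. The other arguments move by at most $q^j$ per transmission. Each collision probability is $H+O(\min(z,1))$. Taylor's formula and bounded convergence give

$$E\big[\big((1-H')\zeta_{j+1}-H'w_j\big)\,\partial_{w_j}\varphi\big]=0.$$

Every smooth, compactly supported function on the closed orthant has the form $\partial_{w_j}\varphi$. Therefore

$$\zeta_{j+1}=\zeta_j\,E[\gamma(\beta)\mid w_j,\dots,w_{K-1}],\qquad 2\le j<K.\tag{14}$$

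*Conclusion.* Since $\zeta_K=c$ and $1/2\le\gamma\le1$, (14) shows that $\beta$ is bounded. Let $\beta^*$ be its essential supremum. Each conditional expectation in (14) is at least $\gamma(\beta^*)$, so $\beta^*\gamma(\beta^*)^{K-2}\le c$. Hence $\beta^*\le\beta_L$. In the same way, the essential infimum is at least $\beta_S$. Finally, $EH'=E\gamma(\beta)$. □

### 3.3 Service of a Long Buffer

Let $\sigma_i$ be the number of successes of node $i$ in the window, and let $\sigma=\sum_i\sigma_i$. For an integer $d$, define the excess service of node $i$ by

$$\xi_i=\frac{n\,E\min(\sigma_i,3d)-E\sigma}{T}.$$

**Lemma 6.** Suppose that $nd/T\to\infty$, that initially $Q_1>3d$, and that $\limsup\xi_1\le0$. Then $\xi_1\to0$ and $EJ=o(qT)$.

Proof: For large $n$, we have $E\min(\sigma_1,3d)\le2T/n$. Let $\tau_1$ be the first epoch by whose start node 1 has had $d$ successes. Then $\Pr\{\tau_1<T\}\to0$ and $E\sigma_1=o(T)$. Note also that $qd\to\infty$.

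*Step 1: node 1 is awake with vanishing frequency.* It suffices to count epochs before $\min(T,\tau_1)$. Node 1 enters each phase at most once per packet. Its expected time in a phase $j\le K-2$ is therefore $O(q^{-j}T/n)=o(T)$.

It falls asleep at most $1+q^KT$ times in expectation, so $E\sum b\,1\{x_1=K-1\}=o(T)$. Selecting node 1 in phase $K-1$ and using (9) with $\theta=q$ gives

$$E\sum(1-b)\,1\{x_1=K-1,\ z\le\varepsilon\}\le C(\varepsilon+q)T.$$

By (12), epochs with $z>\varepsilon$ are negligible. This proves the claim.

*Step 2: almost all successes are clean.* A *visit* of a node starts with a success from phase $K$ and ends when the node falls asleep. Mark an awake node $i\ne1$ in epoch $t$ if any of the following holds:

- $t=0$ or $t\ge\tau_1$;
- node 1 is awake;
- node $i$ has had $d$ successes in its current visit.

At most $2n$ marks are given at times 0 and $\tau_1$. Wake-ups of node 1 create at most $q^KT\langle A\rangle=o(qT)$ marks in expectation. Nodes that wake while node 1 is awake, or after $\tau_1$, contribute $nq^K\cdot o(T)$. The last rule contributes at most $T/d$. Hence $E\Phi=o(qT)$, and Lemma 3 applies.

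Call a holder $i\ne1$, and its success, *clean* if it is neither marked nor drained. Takeovers have vanishing frequency by (12). A drained node sends only packets that were added to its buffer while it was awake, and their expected number is at most $CT\langle A\rangle/n=o(T)$. Thus all but $o(T)$ of the expected successes are clean.

*Step 3: exchanging two nodes.* Let $J_R$ count the clean successes before $T-1/q$ that empty the holder and occur with $z\le Rq$.

Fix $i\ne1$ and a history up to an epoch $t_0<\tau_1$ in which nodes 1 and $i$ are both asleep. From $t_0$ on, interchange the uniform random numbers that these two nodes use to decide whether to transmit. This map preserves the probability law.

If node $i$ starts a visit at $t_0$ in the original trajectory, then node 1 starts one in the image. As long as node $i$ stays awake, unmarked and undrained, both nodes are nonempty in both trajectories. The trajectories therefore have the same transmissions, with 1 and $i$ interchanged. Each clean success in this visit of $i$ corresponds to one of the first $2d$ successes of node 1.

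If such a success is counted in $J_R$, node 1 remains the holder in the image, with $z\le Rq$. With probability at least $\kappa_R>0$, it then has $\lfloor1/q\rfloor\le d$ further consecutive successes.

Different values of $t_0$ correspond to different visits of node 1. Taking expectations and summing over $t_0$ and $i$ gives

$$(n-1)\,E\min(\sigma_1,3d)\ge E\sigma-o(T)+\kappa_R\lfloor1/q\rfloor\,EJ_R.\tag{15}$$

Hence $\xi_1\to0$, and $EJ_R=o(qT)$ for every $R$.

*Step 4: counting all drainings.* Consider a clean holder with $Q_i\le1/q$ and $z\le Rq$. With probability bounded below in terms of $R$, it receives no packet and meets no competitor in the next $Q_i$ epochs, and so it empties. This draining is counted in $J_R$, unless it occurs near the end of the window or in one of the at most $T/d$ visits that reach $d$ successes. Each draining arises from at most $1/q$ such starting epochs. These epochs therefore have vanishing frequency.

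By (11) and Step 2, the expected number of successes by undrained nodes with $Q_i\le1/q$ is now $o(T)$.

A visit contains at most one draining, and at most $n$ visits are in progress at time 0. By (13), at most $(C\delta+o(1))qT$ visits in expectation begin with $Q_i<\delta/q$. Every other visit with a draining contains at least $\lfloor\delta/q\rfloor$ of the successes just counted. Thus $EJ\le(C\delta+o(1))qT$ for every $\delta\in(0,1]$. □

## 4 Stable Regions

**Theorem 1.** Consider buffered 1P-CSMA with $K$-Exponential Backoff as defined in Section 2.1. Fix $a$ and a finite $K\ge2$, and let $n\to\infty$ with $nq^{K-1}\to c\in(0,\infty)$.

(i) For fixed $0<\hat\lambda<\Lambda(\beta_L)$, the network is stable for all large $n$. Its equilibrium throughput is $\hat\lambda$, and its mean packet delay is $\Theta(n^{K/(K-1)})$.

(ii) For each $\varepsilon>0$ and all large $n$, the network is transient whenever $\hat\lambda\ge\Lambda(\beta_S)+\varepsilon$.

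In particular, if (5) has a unique root $\beta$, as it does for $K\le6$ or $c\le2^{2-K}/K$, then

$$\lim_{n\to\infty}\hat\lambda_{\max}=\frac{I_0(2\beta)}{(1+a)I_0(2\beta)+aI_1(2\beta)}.$$

Proof: (i) Let $\alpha_i$ be the number of packets added to buffer $i$ in a window, and let $\alpha=\sum_i\alpha_i$. Equal input rates give $E\alpha_i=E\alpha/n$. Put $\chi=(E\sigma-E\alpha)/T\ge-1$. By (12),

$$\chi=\langle H\rangle-\hat\lambda(a+\langle H\rangle)+o(1).$$

If $EJ=o(qT)$, Lemma 5 gives $\liminf\chi\ge2\chi_0$, where

$$2\chi_0=\gamma(\beta_L)-\hat\lambda\,(a+\gamma(\beta_L))>0.$$

Take $T=\lceil\omega q^{-K}\rceil$ and $d=\lceil\omega^2/q\rceil$. The following statements hold uniformly over initial states and over nodes with $Q_i>3d$.

- There is $\xi_0\in(0,1)$ such that, for all large $n$ and $\omega$, the inequality $\xi_i\le\xi_0$ implies $\chi\ge\chi_0$.
- For each $\varepsilon>0$, we have $\xi_i\ge-\varepsilon$ for all large $n$ and $\omega$.

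A failure of either statement would give a sequence with $n,\omega\to\infty$ that contradicts Lemma 6 or Lemma 5.

Put $\eta=\xi_0/2$ and $\varepsilon=\eta\chi_0/2$, and fix a large $\omega$. For all large $n$,

$$\xi_i+\eta\chi\ge\kappa\quad\text{whenever }Q_i>3d.\tag{16}$$

For the remaining nodes, $\xi_i+\eta\chi\ge-2$.

Let $Q=\sum_iQ_i$ and define

$$V=n\sum_iQ_i^2-(1-\eta)Q^2\ge0.$$

At the end of the window, buffer $i$ holds at most $Q_i+\alpha_i-\min(\sigma_i,3d)$ packets. The squared total is at least $Q^2+2Q(\alpha-\sigma)$. We also have $E\alpha_i^2+d^2\le C/q^2$ and $T=\Theta(n/q)$. Hence

$$E[\Delta V]\le-2T\sum_iQ_i(\xi_i+\eta\chi)+\frac{Cn^2}{q^2}\le-\kappa\,\frac nq\,Q+\frac{Cn^2}{q^2}.\tag{17}$$

We use Foster's criterion with its moment bound [12]. If $V\ge0$ has drift at most $-f+B$, where $f\ge0$ has finite sublevel sets, then an irreducible chain is positive recurrent and $Ef\le B$ in equilibrium. Applied to the $T$-step chain, this proves stability and $EQ\le Cn/q$.

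Applying (13) to the equilibrium distribution gives $EQ\ge\kappa n/q$. Epoch lengths lie between $a$ and $1+a$, and only $O(1)$ packets on average are omitted from $Q$. By Little's law, the mean delay is $\Theta(n/q)=\Theta(n^{K/(K-1)})$.

(ii) Consider the saturated network, in which every buffer is infinite. Its phases form a finite chain, and the state with all nodes asleep can be reached from every state. Its stationary law is therefore unique and symmetric in the nodes. Let $\mu_n$ be its throughput per slot.

If $\hat\lambda>\mu_n$, then arrivals minus saturated successes tend to $+\infty$ at every node almost surely, and so they have a finite infimum. Start the real network with all nodes asleep and with sufficiently long queues. Such states are reachable from the empty network. With positive probability, the real network follows the saturated one forever and all queues diverge. Thus $\hat\lambda>\mu_n$ implies transience, for any $n\ge2$, finite $K\ge1$ and $q$.

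Finally, start with the saturated stationary phases and with all $Q_i>T$. Then $J=0$, so Lemma 5 and (12) give $\limsup\mu_n\le\Lambda(\beta_S)$. □

## 5 Analysis of the Retransmission Factor

### 5.1 Maximum Stable Throughput

Each delivered packet occupies the channel for $1+a$ slots, so no throughput exceeds $1/(1+a)$. The next theorem shows that $K\ge2$ is necessary and sufficient for approaching this limit in large networks with a fixed finite cut-off.

**Theorem 2.** (i) Fix a finite $K\ge2$ and $0<\hat\lambda<1/(1+a)$. If $c>0$ satisfies $\hat\lambda(1+a+2^{K-2}ac)<1$, then $q=(c/n)^{1/(K-1)}$ makes the network stable for all large $n$, with mean delay $\Theta(n^{K/(K-1)})$.

(ii) For any $n\ge2$, finite $K\ge1$ and $q$ with $nq^{K-1}>1$,

$$\hat\lambda_{\max}\le\frac1{1+2a-a/(nq^{K-1})}.\tag{18}$$

Proof: The Bessel series give $r(\beta)\le\beta$, and $\beta_L\le2^{K-2}c$. Part (i) follows from Theorem 1.

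For (ii), let $h$ be the stationary probability of a holder in the saturated network. It is also the probability of a success. In a state without a holder, put $\pi_i=\prod_{l\ne i}(1-p_l)\le e^{-(z-q)}$. Node $i$ takes over with probability $p_i\pi_i$, and its run has mean length $1/(1-\pi_i)$. Since $z\ge nq^K$,

$$\sum_i\frac{p_i\pi_i}{1-\pi_i}\le\frac z{z-q}\le\frac1{1-1/(nq^{K-1})}.$$

Averaging bounds $h/(1-h)$ by the right side, so $1/h\ge2-1/(nq^{K-1})$. Finally, $\hat\lambda_{\max}\le\mu_n\le h/(a+h)$. □

### 5.2 Minimum Mean Delay

**Theorem 3.** Fix a finite $K\ge2$ and $1/(1+2a)<\hat\lambda<1/(1+a)$. As $n\to\infty$, the infimum of the mean delay over all $q$ that make the network stable is $\Theta(n^{K/(K-1)})$.

Proof: Theorem 2(i) gives the upper bound. For the lower bound, take any stabilizing $q$ and work in equilibrium. By (18), $nq^{K-1}\le C_0$ for a constant $C_0$, so $q\to0$ uniformly. Since successes balance arrivals, $Eb\ge a\hat\lambda$.

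Fix a small $\eta>0$ and put $C_1=\max(C_0,8K/\eta)$. Let $j$ be the least index with $nq^j\le C_1$. For large $n$, we have $1\le j\le K-1$. Define

$$\theta=\frac{\min(1,nq^j)}{4K},\qquad g_0=\Big\lceil\frac n{4K}\Big\rceil,\qquad g_l=\lceil\theta(\eta/q)^l\rceil\quad(1\le l\le j).$$

Then $2\le g_l\le g_0$. Let $N_l$ be the number of nodes in stage $l$, and put $e_l=E[b;N_l\ge g_l]$.

A node that shares its stage with another node has $b_i\ge b/2$. Hence the proof of (7) applies on $\{N_l\ge g_l\}$ for every $q$. The stationary form of (8) gives

$$\kappa\theta\eta^l(e_l-e_{l+1})\le2\theta\eta^{l+1}\qquad(l<j).$$

The flow out of phases $\le j$ equals the return flow, so

$$\kappa\theta\eta^je_j\le nq^{j+1}\le4KC_1\theta q.$$

Thus $\sum_le_l\le C\eta+o(1)\le a\hat\lambda/2$ if $\eta$ is small enough. With probability at least $a\hat\lambda/2$, all $N_l<g_l$, and then at least $n/2$ nodes are in phases above $j$.

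Each of these nodes stays silent for the next $\lfloor q^{-j-1}\rfloor$ epochs with probability at least $\kappa$. Given this silence, it receives at least $\kappa q^{-j-1}/n$ packets in expectation. By stationarity,

$$EQ\ge\kappa q^{-j-1}\ge\kappa\,(n/C_1)^{(j+1)/j}\ge\kappa\,(n/C_1)^{K/(K-1)}.$$

Little's law completes the proof. □

## 6 Conclusion

For equally loaded nodes, a fixed finite cut-off $K\ge2$ and $nq^{K-1}\to c\in(0,\infty)$, the throughput of buffered 1P-CSMA is governed by the Bessel equation (5) rather than by (1). Tuning $q$ to the population size stabilizes every fixed input rate below $1/(1+a)$ in large networks. Above $1/(1+2a)$, the optimal mean delay has exponent $K/(K-1)$.

When $K\ge7$ and (5) has several roots, we have only bounded the threshold. The proof does not give an explicit minimum population size, and it does not treat unequal input rates or $K=\infty$.

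## Appendix 1. Proof of Lemma 4

Suppose that at some epoch $S=s\in[R_0qn,n/3]$, and restart the clock there. Let $\tau$ be the first time at which the number of entries to and exits from the drained set reaches $s/2$, truncated at the end of the window. We claim that

$$E\tau\le Cs/q.\tag{19}$$

The lemma follows from this claim. Start such an interval whenever $S\in[R_0qn,n/3]$ and no interval is in progress. The window contains at most $2J+n$ entries and exits, so the starting values $s$ sum to at most $4J+3n$. By (19), the expected total length of the intervals is at most $C(EJ+n)/q$. Epochs with $S>n/3$ are negligible by (12).

To prove (19), put

$$L=s/n,\qquad \rho=(q/L)^{1/K},\qquad [f]=\frac{E\sum_{t<\tau}f_t}{E\tau}.$$

Then $q^{1/K}\le\rho\le R_0^{-1/K}$. Before $\tau$, we have $s/2\le S\le3s/2\le n/2$. The interval contains at most $s$ drainings and at most $2s$ exits.

Suppose that $E\tau\ge s/(\varepsilon^Kq)$ for a small constant $\varepsilon$. Equivalently,

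$$\frac{s}{L\,E\tau}=\frac n{E\tau}\le(\varepsilon\rho)^K.$$

We derive a contradiction. The constants $\kappa$ and $C$ below do not depend on $\varepsilon$, and $R_0$ is chosen after $\varepsilon$.

*The channel is rarely busy.* Mark the drained nodes, so that $y\ge\kappa L$ by (6). Apply (10) with $\theta=\kappa L/K$ and $\eta=\varepsilon\rho$. The condition $\theta\eta\ge q$ holds if $R_0$ is large. We obtain

$$[b]\le C\varepsilon\rho.\tag{20}$$

*Undrained nodes accumulate in low phases.* Let $U_j$ again be the set of undrained nodes in phases at most $j$. Put

$$g_j=\lceil q^{1-j}\rho^{j-K}\rceil\quad(1\le j<K),\qquad g_K=n/2,\qquad f_j=[1\{|U_j|<g_j\}].$$

Then $f_K=0$ and $g_jq^j=\Theta(q\rho^{j-K})$. For $j<K$, we also have $g_j\le Cs$ and $g_j/g_{j+1}\le Cq/\rho\to0$.

If $|U_j|<g_j$ and $|U_{j+1}|\ge g_{j+1}$, at least $g_{j+1}/2$ undrained nodes are in phase $j+1$. One of them succeeds with probability at least $\kappa(1-b)q\rho^{j+1-K}$, and it enters $U_j$ unless it drains. A node leaves $U_j$ only by draining or by colliding in phase $j$. Thus (8) gives

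$$\kappa q\rho^{j+1-K}\,(f_j-f_{j+1}-[b])\le Cq\rho^{j-K}[b]+\frac{Cs}{E\tau}.$$

By (20), $f_j\le f_{j+1}+C\varepsilon$. Hence $f_1\le C\varepsilon$.

*The attempt rate is usually of order at most $L$.* Every emptying is either followed by a transmission of that node from the empty state or leaves the node empty at $\tau$. The expected number of emptyings is therefore at most $CL\,E\tau+2s$. Apply (9) to all non-holders with $\theta=BL$. This gives

$$[1\{z\ge BL\}]\le C\varepsilon+C/B.$$

Fix $B$, independently of $\varepsilon$, so that the last term is at most $1/4$.

*The undrained nodes keep the channel busy.* For small $\varepsilon$, the preceding bounds give

$$\big[(1-b)\,1\{|U_1|\ge g_1,\ z<BL\}\big]\ge1/2.$$

Select all undrained non-holders. When $H=0$ and $|U_1|\ge g_1$, we have $z^*\ge g_1q\ge L\rho$. Every selected run that ends by emptying is a draining. So (9) with $\theta=BL$ yields

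$$\frac{\kappa\rho}{4B}\le[b]+\frac{2s}{BL\,E\tau}\le C\varepsilon\rho.$$

This is false for small $\varepsilon$, which proves (19). □

## Appendix 2. Uniqueness of the Root

Put $x=2\beta$ and regard $r=I_1(x)/I_0(x)$ as a function of $x$. The Bessel recurrences give $dr/dx=1-r^2-r/x$. Define

$$f=r(2-r^2)-x(1-r^2).$$

This function compares $x$ with the approximation $r(2-r^2)/(1-r^2)$ used in [13]. The power series give $f=x^5/192+O(x^7)$, so $f>0$ for small $x>0$. At any positive zero of $f$, substitution gives

$$\frac{df}{dx}=\frac{r^4(1-r^2)}{2-r^2}>0.$$

There can thus be no first positive zero, and $f>0$ for all $x>0$. Equivalently, $x\,dr/dx<r(1-r^2)$. For $K>2$, it follows that

$$\frac{d\ln\big(\beta\gamma(\beta)^{K-2}\big)}{d\ln\beta}>1-(K-2)\,r(1-r).$$

The right side is nonnegative when $K\le6$. For every $K$, it is nonnegative on $\beta\le1/K$, because $r\le\beta$. That interval contains all roots when $c\le2^{2-K}/K$. For $K=2$, the only root is $\beta=c$.
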